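\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\co}{\mathrm{c}}
\newcommand{\np}{\mathrm{np}}
\newcommand{\nid}{n_{\mathrm{id}}}
\newcommand{\nzd}{n_{\mathrm{zd}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\title{Exact Order Thresholds for Identification and Zero Dynamics\\ of Linear Systems Sampled at Several Rates}
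\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a continuous-time linear system at several rates is a natural way to overcome aliasing when no bound on its frequencies is known. Schaa and Berger recently proposed to reconstruct systems of arbitrary order from input-output data at three sampling times with rationally independent reciprocals. We show that three such discretizations distinguish all systems of order at most five, and that no three sampling times do so at order six. More generally, for noise-free zero-order hold sampling at $k\ge3$ sampling times fixed in advance, we find the smallest order at which two different real systems can have the same sampled behaviors. For rationally independent reciprocals this order is $2k$. Among controllable systems it is $2^{k-1}$ for even $k$ and $2^{k-1}+\binom{k-1}{(k-1)/2}$ for odd $k$. No other choice of sampling times does better. We also find the thresholds under non-pathological sampling and, for square systems, the thresholds for deciding stability of the zero dynamics. The latter exceed those for identification by at most one.
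\end{abstract}

\section{Introduction}

Data-driven methods work with sampled signals, whereas most plants evolve in continuous time. Under controllability and persistent excitation, the Fundamental Lemma~\cite{WRMD} recovers the sampled input-output behavior from one trajectory. The way back to continuous time is obstructed by aliasing, since a sampling time $h$ reveals the eigenvalues only modulo $2\pi i/h$. Schaa and Berger~\cite[Sec.~5]{SB} show that a single discretization does not even decide whether the zero dynamics are stable. As a remedy, they state in~\cite[Cor.~30]{SB} that data at three sampling times with rationally independent reciprocals identify a system of any order, provided that the discretizations are controllable. They ask whether weaker conditions suffice if only a property such as stability of the zero dynamics is sought.

The difficulty is that separate experiments do not share state coordinates, so one does not know which aliased eigenvalues belong together. This matching problem also occurs in frequency estimation, see~\cite{Huang} for a scheme with three channels and~\cite{Xiao} for reconstruction from unordered sets of residues. It can be avoided by non-uniform sampling within one experiment~\cite{CL,DQC,Oussa}. In this context Oussa~\cite[Sec.~8]{Oussa} gives a signal with four modes that is invisible on two incommensurate uniform grids.

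In the present work we determine exactly how far $k\ge3$ uniformly sampled experiments reach. The table lists the smallest $n$ for which two real systems of order at most $n$ have the same $k$ sampled behaviors although they are different, or although they are square and only one of them has stable zero dynamics. The values are exact for rationally independent reciprocals, and they are upper bounds for all sampling times.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\toprule
model class & $k$ & identification & zero dynamics\\
\midrule
all systems & any & $2k$ & $2k$\\
controllable & even & $2^{k-1}$ & $2^{k-1}+1$\\
 & odd & $2^{k-1}+\binom{k-1}{(k-1)/2}$ & $2^{k-1}+\binom{k-1}{(k-1)/2}$\\
controllable with & even & $2^{k-1}$ & $2^{k-1}+1$\\
non-pathological sampling & odd & $3\cdot2^{k-2}$ & $3\cdot2^{k-2}+1$\\
\bottomrule
\end{tabular}
\end{center}

For $k=3$ all three identification thresholds equal six. Thus the identifiability asserted in~\cite[Cor.~30]{SB} holds among systems of order at most five and fails from order six on, and no fixed number of sampling times restores it for all orders. Asking only for stability of the zero dynamics gains at most one order. These are worst-case statements for noise-free data and sampling times fixed in advance; see Remark~\ref{rem:adaptive} for adaptively chosen ones.

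Our analysis builds on discrete tomography. Each discretization reveals the sums of the modal coefficients along a family of parallel lines, and the difference of two indistinguishable systems is a switching component, cf.~\cite{AG}. The product construction of such components is classical, and their smallest sizes are known from the theory of Latin bitrades~\cite{Potapov}. These sizes explain the growth rate $2^k$, but they do not give the thresholds. A behavior also records the free responses, two systems may share eigenvalues, and each spectrum must be closed under conjugation. For controllable systems and odd $k$, these constraints lead to Kleitman's diameter theorem~\cite{Kleitman}.

Section~\ref{sec:pre} describes aliasing in terms of behaviors and collects the combinatorial tools. Section~\ref{sec:id} determines the thresholds for identification and gives an explicit example of order six. Section~\ref{sec:zd} treats the zero dynamics. Section~\ref{sec:data} applies the results to finite data sets and to rational sampling times, and Section~\ref{sec:con} closes with open questions.

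\medskip
\textbf{Notation.} We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The imaginary unit is $i$, the unit vectors of $\R^k$ are $e_1,\dots,e_k$, and $x\cdot y$ is the standard inner product. Unless stated otherwise, $k\ge3$ sampling times $h_1,\dots,h_k>0$ are fixed, and $\omega_j=2\pi/h_j$. They are called \emph{independent} if $\omega_1,\dots,\omega_k$ are linearly independent over $\Q$. The following symbols are defined below. A tilde marks the corresponding objects for a second system $\tilde\Sc$.

\begin{center}
\begin{tabular}{rl}
\toprule
$\Bc_h(\Sc)$ & behavior of the system $\Sc$ sampled with sampling time $h$\\
$\Lambda,\ F,\ G,\ \zeta$ & spectrum, step response, transfer function, zero polynomial\\
$F_\lambda,\ V_\lambda$ & parts of the step response and of the free responses at $\lambda$\\
$\Sigma_\all,\ \Sigma_\co,\ \Sigma_\np$ & model classes\\
$\nid,\ \nzd$ & thresholds for identification and for the zero dynamics\\
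$Q,\ \chi$ & the cube $\{\pm\frac12\}^k$ and its parity function\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries: Sampled systems}\label{sec:pre}

\subsection{Behaviors and aliasing}

A system $\Sc$ with $m\ge1$ inputs and $p\ge1$ outputs is the set of trajectories $(u,y)$ on $[0,\infty)$, with piecewise continuous $u$, of
\[
\dot x=Ax+Bu,\qquad y=Cx+Du,
\]
where the matrices are real and the initial state is arbitrary. We always use a representation of minimal state dimension, that is, an observable one~\cite{PW}. This dimension is the \emph{order} of $\Sc$, and $\Lambda$ denotes the set of eigenvalues of $A$. The system is \emph{controllable} if $(A,B)$ is. The same terms are used in discrete time.

Zero-order hold sampling with sampling time $h$ yields the discrete-time behavior $\Bc_h(\Sc)$ represented by $\big(e^{Ah},\int_0^he^{A\tau}d\tau\,B,C,D\big)$. We call it a \emph{discretization} of $\Sc$.

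The step response of $\Sc$ has a unique expansion
\[
F(t)=D+\int_0^tCe^{A\tau}B\,d\tau=\sum_{\lambda\in\C}F_\lambda(t)e^{\lambda t}
\]
with matrix polynomials $F_\lambda$. They vanish for $\lambda\notin\Lambda\cup\{0\}$ and satisfy $F_{\bar\lambda}=\overline{F_\lambda}$. The complexified space of free responses is $\bigoplus_\lambda V_\lambda e^{\lambda t}$, where $V_\lambda$ consists of the polynomials $Ce^{(A-\lambda I)t}x$ with $x$ in the generalized eigenspace of $\lambda$. By observability, $V_\lambda\ne\{0\}$ if, and only if, $\lambda\in\Lambda$.

An \emph{$h$-line} is a coset of $\frac{2\pi i}{h}\Z$ in $\C$. A \emph{line} is an $h_j$-line for some $1\le j\le k$.

\begin{lemma}\label{lem:alias}
Let $\Sc,\tilde\Sc$ be systems with $m$ inputs and $p$ outputs.
\begin{itemize}
\item[(i)] $\Sc=\tilde\Sc$ if, and only if, $F=\tilde F$ and $V_\lambda=\tilde V_\lambda$ for all $\lambda$. If both systems are controllable, then $F=\tilde F$ suffices.
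\item[(ii)] $\Bc_h(\Sc)=\Bc_h(\tilde\Sc)$ if, and only if, every $h$-line $L$ satisfies
\begin{equation}\label{eq:lines}
\sum_{\lambda\in L}F_\lambda=\sum_{\lambda\in L}\tilde F_\lambda
\qquad\text{and}\qquad
\sum_{\lambda\in L}V_\lambda=\sum_{\lambda\in L}\tilde V_\lambda .
\end{equation}
In this case $\Lambda$ and $\tilde\Lambda$ meet the same $h$-lines.
\end{itemize}
\end{lemma}

\begin{proof}
In continuous and in discrete time, an output is the sum of a free response and the zero-state response, and the latter is determined by the input and the step response. Hence the step response and the free responses determine the behavior. Conversely, equal behaviors have equal free responses. The difference of their zero-state responses to a step applied at time $T$ is a free response that vanishes before $T$, so it vanishes identically if $T$ is large. Thus the step responses agree. This proves the first part of~(i). The second part is the uniqueness of controllable and observable realizations.

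The step response and the free responses of $\Bc_h(\Sc)$ are those of $\Sc$, restricted to $h\N_0$. We have $e^{\lambda h}=e^{\mu h}$ exactly when $\lambda,\mu$ lie on one $h$-line, and the sequences $(\nu^az^\nu)_{\nu\in\N_0}$ with $a\in\N_0$ and $z\ne0$ are linearly independent. This gives~(ii).
\end{proof}

Most of our examples are of the following form.

\begin{lemma}\label{lem:scalar}
Let $\Lambda\subset\C\setminus i\R$ be finite and closed under conjugation, and let $\rho_{\bar\lambda}=\overline{\rho_\lambda}\neq0$ for $\lambda\in\Lambda$. The controllable system $\Sc$ with transfer function
\begin{equation}\label{eq:scalar}
G(s)=\sum_{\lambda\in\Lambda}\frac{\rho_\lambda\lambda}{s-\lambda}
\end{equation}
has order $|\Lambda|$ and step response $\sum_\lambda\rho_\lambda(e^{\lambda t}-1)$. Two such systems have the same discretization with sampling time $h$ if their step responses agree on $h\N_0$ and their spectra meet the same $h$-lines. The behavior $\Bc_h(\Sc)$ is controllable if $\rho_L:=\sum_{\lambda\in L\cap\Lambda}\rho_\lambda\ne0$ for every $h$-line $L$ that meets $\Lambda$.
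\end{lemma}

\begin{proof}
The first claim is immediate. The second follows from Lemma~\ref{lem:alias}, since $V_\lambda=\C$ for $\lambda\in\Lambda$. The order of $\Bc_h(\Sc)$ is the dimension of its space of free responses, which is the number of $h$-lines meeting $\Lambda$. Its transfer function is $\sum_L\rho_L(z_L-1)/(z-z_L)$, where $z_L\ne1$ is the value of $e^{\lambda h}$ on $L$. If no $\rho_L$ vanishes, the degree of this function equals the order, which means controllability.
\end{proof}

\subsection{Model classes and thresholds}

For fixed $m$ and $p$, let $\Sigma_\all$ be the class of all systems and $\Sigma_\co$ the class of controllable ones. Let $\Sigma_\np$ consist of the controllable systems for which no line contains two different eigenvalues. This is the usual condition of non-pathological sampling, under which sampling preserves controllability and observability~\cite{KHN}.

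A square system, $m=p$, has \emph{stable zero dynamics} if $(x(t),u(t))\to0$ along every solution with $y=0$. It is well known, see e.g.~\cite{IW}, that this holds if, and only if, the zero polynomial
\[
\zeta(s)=\det\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix}=\det(sI-A)\det G(s)
\]
is \emph{Hurwitz}, by which we mean that $\zeta(s)\ne0$ whenever $\re s\ge0$.

\begin{definition}
Two systems are \emph{indistinguishable} if $\Bc_{h_j}(\Sc)=\Bc_{h_j}(\tilde\Sc)$ for $j=1,\dots,k$. For a model class $\Sigma$, let $\nid(\Sigma)$ be the least $n$ such that $\Sigma$ contains two different indistinguishable systems of order at most $n$. For $m=p$, let $\nzd(\Sigma)$ be the least $n$ for which there is such a pair in which exactly one system has stable zero dynamics.
\end{definition}

We set $N_\all=2k$ and
\[
N_\co=\begin{cases}2^{k-1},&k\text{ even},\\ 2^{k-1}+\binom{k-1}{(k-1)/2},&k\text{ odd},\end{cases}
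\qquad
N_\np=\begin{cases}2^{k-1},&k\text{ even},\\ 3\cdot2^{k-2},&k\text{ odd}.\end{cases}
\]
For $k=3$ all three numbers equal six. Since $2k\le2^{k-1}$ for $k\ge4$ and $\binom{2a}{a}\le2^{2a-1}$ for $a\ge1$, we have
\begin{equation}\label{eq:chain}
N_\all\le N_\co\le N_\np\le3\cdot2^{k-2}.
\end{equation}

\subsection{Switching sets and the cube}

Let $Q=\{\pm\frac12\}^k$, and let $\chi(x)$ be the sign of $x_1\cdots x_k$. An \emph{edge} is a pair of points of $Q$ that differ in one coordinate.

For independent sampling times, every coset of $\sum_ji\omega_j\Z$ is a copy of $\Z^k$ in which the $h_j$-lines are the lines parallel to the $j$th axis. A \emph{box} is a set $\{\alpha+i\,x\cdot\Omega:x\in Q\}$ with $\alpha\in\C$ and $\Omega_j\in\omega_j\N$, and we identify it with $Q$. If a box is closed under conjugation, then its center $\alpha$ is real, conjugation acts as $x\mapsto-x$, and no vertex is real.

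We call a finite nonempty set $K\subset\C$ a \emph{switching set} if no line meets it in exactly one point. For sets that meet every line in zero or two points, the next lemma is contained in~\cite{Potapov}. We include the short proof.

\begin{lemma}\label{lem:box}
For independent sampling times, every switching set $K$ satisfies $|K|\ge2^k$. If $|K|<3\cdot2^{k-1}$, then $K$ is a box.
\end{lemma}

\begin{proof}
We first treat subsets of $\Z^k$ by induction on $k\ge1$, the case $k=1$ being clear. Each nonempty slice of $K$ with fixed last coordinate is a switching set in $\Z^{k-1}$, and there are at least two such slices. Hence $|K|\ge2^k$. If $|K|<3\cdot2^{k-1}$, there are exactly two. The lines in the last direction then force both slices to have the same projection to $\Z^{k-1}$. This projection has fewer than $3\cdot2^{k-2}$ points and is therefore a box, and so is $K$. Finally, a switching set that meets two cosets of $\sum_ji\omega_j\Z$ has at least $2^{k+1}$ points.
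\end{proof}

Kleitman's theorem~\cite{Kleitman} states that, for integers $d>2r\ge0$, a subset of $\{0,1\}^d$ in which any two points differ in at most $2r$ coordinates has at most $\sum_{a=0}^r\binom da$ elements. We need the following known consequence, which bounds the independence number of the folded cube.

\begin{lemma}\label{lem:kleitman}
Let $k$ be odd, and let $U\subseteq Q$ satisfy $U=-U$ and contain an endpoint of every edge. Then $|U|\ge N_\co$.
\end{lemma}

\begin{proof}
Let $I=\{x\in Q\setminus U:\chi(x)=1\}$. Since $\chi(-x)=-\chi(x)$, we have $|Q\setminus U|=2|I|$. Two points $x,x'\in I$ differ in an even number of coordinates. This number is not $k-1$, because otherwise $\{x,-x'\}$ would be an edge disjoint from $U$. So it is at most $k-3$. Deleting the last coordinate is injective on $I$, and Kleitman's theorem with $d=k-1$ and $2r=k-3$ gives
\[
2^k-|U|\le2\sum_{a=0}^{(k-3)/2}\binom{k-1}{a}=2^{k-1}-\binom{k-1}{(k-1)/2}.\qedhere
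\]
\end{proof}

\section{Identifiability of continuous-time systems}\label{sec:id}

In this section we show that $\nid$ takes the values $N_\all$, $N_\co$ and $N_\np$ on the three model classes. We first prove uniqueness below these orders and then construct systems that attain them.

\subsection{Identifiability below the threshold}

Throughout this subsection the sampling times are independent, and $\Sc\ne\tilde\Sc$ are indistinguishable systems of order at most $n$. The set
\[
K=\{\lambda\in\C:F_\lambda\ne\tilde F_\lambda\}\subseteq\Lambda\cup\tilde\Lambda\cup\{0\}
\]
is closed under conjugation. By~\eqref{eq:lines}, it is a switching set whenever $F\ne\tilde F$.

\begin{proposition}\label{prop:c}
If $F\ne\tilde F$, then $n\ge N_\co$. If, in addition, $k$ is even and $n=N_\co$, then no line contains two points of $\Lambda$ or two points of $\tilde\Lambda$.
\end{proposition}

\begin{proof}
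By~\eqref{eq:chain} we may assume $n<3\cdot2^{k-2}$. Then $|K|\le2n+1<3\cdot2^{k-1}$, so $K$ is a box by Lemma~\ref{lem:box}. It has no real vertex, hence $K\subseteq\Lambda\cup\tilde\Lambda$. By Lemma~\ref{lem:alias}, the line through any edge of $K$ meets both $\Lambda$ and $\tilde\Lambda$.

Let $k$ be even. From $2^k=|K|\le2n$ we obtain $n\ge N_\co$. In case of equality, $K$ is the disjoint union of $\Lambda$ and $\tilde\Lambda$. Every edge then has one endpoint in each set, which proves the second claim.

Let $k$ be odd, and let $E$ be the set of edges of $K$ with no endpoint in $\Lambda$. The line through each edge in $E$ contains a point of $\Lambda\setminus K$. Lines through two different edges of a box can only intersect in a vertex, so $|E|\le|\Lambda\setminus K|$. Conjugation permutes $E$ and fixes no edge. We can therefore select one endpoint of each edge in $E$ such that the selected set is closed under conjugation. Together with $\Lambda\cap K$ it forms a set $U$ as in Lemma~\ref{lem:kleitman}, and
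\[
N_\co\le|U|\le|\Lambda\cap K|+|E|\le|\Lambda|\le n.\qedhere
\]
\end{proof}

Under non-pathological sampling we also obtain the form of the extremal pairs, which is needed in Section~\ref{sec:zd}.

\begin{proposition}\label{prop:np}
If $\Sc,\tilde\Sc\in\Sigma_\np$, then $n\ge N_\np$. If $n=N_\np$, then each system has $n$ simple non-real eigenvalues, all $2n$ eigenvalues have the same real part, and there are real matrices $D$ and $R$, with $R$ of rank one, such that
\begin{equation}\label{eq:rigid}
G(s)=D+R\sum_{\lambda\in\Lambda}\frac{\lambda}{s-\lambda},\qquad
\tilde G(s)=D+R\sum_{\lambda\in\tilde\Lambda}\frac{\lambda}{s-\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
By controllability $F\ne\tilde F$, so $K$ is a switching set. Suppose that $K$ contains a real point. The $h_1$-line through it contains a second point $\mu\in K$, which is not real. Then $\mu$ and $\bar\mu$ are different eigenvalues of one of the systems on the same line, a contradiction. Hence $K$ has no real point, and $K\subseteq\Lambda\cup\tilde\Lambda$.

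A line that meets $K$ contains at least two points of $K$, at most one of $\Lambda$, and at most one of $\tilde\Lambda$. So it contains exactly two points of $K$, namely some $\lambda\in\Lambda\setminus\tilde\Lambda$ and some $\mu\in\tilde\Lambda\setminus\Lambda$. By~\eqref{eq:lines},
\begin{equation}\label{eq:equalres}
F_\lambda=\tilde F_\mu .
\end{equation}
If $K$ is a box, it follows that $K\cap\Lambda$ is one of the two sets $\{\chi=\pm1\}$. This set is invariant under $x\mapsto-x$, so $k$ is even. Lemma~\ref{lem:box} now gives $2n\ge|K|\ge2N_\np$ for either parity of $k$.

Let $n=N_\np$. Then $K$ is the disjoint union of $\Lambda$ and $\tilde\Lambda$, and all eigenvalues are simple and non-real. Join two points of $K$ if they lie on a common line. Every connected component of this graph is a switching set, and $|K|<2^{k+1}$, so the graph is connected. Thus all points of $K$ have the same real part. By~\eqref{eq:equalres}, all $F_\lambda$ with $\lambda\in\Lambda$ and all $\tilde F_\mu$ with $\mu\in\tilde\Lambda$ have a common value $R\ne0$. It is a constant matrix of rank one because the eigenvalues are simple and nonzero, and it is real because $F_{\bar\lambda}=\overline{F_\lambda}$. With $D=F(0)=\tilde F(0)$ we get $F(t)=D+R\sum_{\lambda\in\Lambda}(e^{\lambda t}-1)$, and likewise for $\tilde F$. This is~\eqref{eq:rigid}.
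\end{proof}

It remains to consider systems that differ only in their free responses.

\begin{proposition}\label{prop:all}
If $F=\tilde F$, then $n\ge2k$.
\end{proposition}

\begin{proof}
Seeking a contradiction, assume $n<2k$. Call $\lambda$ \emph{critical} if $V_\lambda\ne\tilde V_\lambda$. Critical points exist by Lemma~\ref{lem:alias}. Whenever $\lambda-\bar\lambda=i\,c\cdot\omega$ for some $c\in\Z^k$, we denote this unique vector by $c(\lambda)$.

\textbf{Step 1}: We show that for every critical $\lambda$ the vector $c(\lambda)$ exists and has one or two nonzero entries. By symmetry, let $V_\lambda\not\subseteq\tilde V_\lambda$. Then $\lambda\in\Lambda$, and by~\eqref{eq:lines} there are points
\[
\mu_j=\lambda+ia_j\omega_j\in\tilde\Lambda,\qquad a_j\in\Z\setminus\{0\},\qquad j=1,\dots,k.
\]
They are pairwise different, and their conjugates also lie in $\tilde\Lambda$. As $|\tilde\Lambda|<2k$, we have $\mu_j=\bar\mu_l$ for some $j,l$, possibly equal. This means
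\begin{equation}\label{eq:c}
c(\lambda)=-a_je_j-a_le_l .
\end{equation}

\textbf{Step 2}: Choose a critical $\lambda$ for which the support $J=\{j,l\}$ of $c(\lambda)$ has maximal size, and keep the notation of Step~1. For $r\notin J$, the vector $c(\mu_r)=c(\lambda)+2a_re_r$ has larger support. Hence $\mu_r$ is not critical, and $\mu_r\in\tilde\Lambda$ implies $\mu_r\in\Lambda$. The points $\lambda,\bar\lambda$ and $\mu_r,\bar\mu_r$ for $r\notin J$ have pairwise different vectors $c$. They are thus $2+2(k-|J|)$ points of $\Lambda$, which forces $|J|=2$.

Since $k\ge3$, there is some $r\notin J$. The $h_r$-line through $\mu_j\in\tilde\Lambda$ contains a point $\eta\in\Lambda$. By~\eqref{eq:c}, the entries of $c(\eta)$ in positions $j,l$ are $(a_j,-a_l)$, whereas they are $\pm(a_j,a_l)$ for the $2k-2$ points found before. So $\eta$ and $\bar\eta$ are two further points of $\Lambda$, and $|\Lambda|\ge2k$, a contradiction.
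\end{proof}

\subsection{Indistinguishable systems at the threshold}

We now allow arbitrary sampling times. The next lemma provides frequencies that behave like independent ones for our purposes.

\begin{lemma}\label{lem:freq}
For any $h_1,\dots,h_k>0$ there are $\Omega_1,\dots,\Omega_k>0$ such that
\begin{itemize}
\item[(a)] for every $j$ there is an index $l(j)$ with $\Omega_{l(j)}\in\omega_j\N$, and
\item[(b)] if $d\in\{-2,\dots,2\}^k$ and $d\cdot\Omega\in\Q\,\Omega_l$, then $d\in\Z e_l$.
\end{itemize}
For independent sampling times one may take $\Omega=\omega$.
\end{lemma}

\begin{proof}
Choose $\tau_1,\dots,\tau_k>0$ with pairwise irrational ratios such that each $h_j$ is an integer multiple of one of them. To do so, take a common divisor of each class of commensurate sampling times and add further numbers if necessary. Then $\Omega_a=2\pi v_a/\tau_a$ satisfies~(a) for every $v\in\N^k$. For fixed $l$ and $d\notin\Z e_l$, the map
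\[
\Q^k\to\R/\Q\tau_l^{-1},\qquad v\mapsto\sum_ad_av_a/\tau_a,
\]
is $\Q$-linear and nonzero. Condition~(b) requires $v$ to avoid the kernels of finitely many such maps, and finitely many proper subspaces do not cover $\N^k$. The last claim is clear.
\end{proof}

Fix such an $\Omega$ and a real number $\alpha\ne0$, and put
\[
\theta(x)=x\cdot\Omega,\qquad\lambda_x=\alpha+i\theta(x),\qquad x\in\R^k .
\]
Then $\lambda_{-x}=\overline{\lambda_x}$. For $x-x'\in\{-2,\dots,2\}^k$, Lemma~\ref{lem:freq} shows that $\lambda_x=\lambda_{x'}$ only if $x=x'$, and that
\begin{equation}\label{eq:transfer}
\lambda_x,\lambda_{x'}\text{ lie on one $h_j$-line}\iff x-x'\in\Z e_{l(j)} .
\end{equation}
In each construction below, all differences of index points lie in $\{-2,\dots,2\}^k$. Moreover, by~(a) the function
\begin{equation}\label{eq:P}
P(t)=\sum_{x\in Q}\chi(x)e^{i\theta(x)t}=\prod_{l=1}^k2i\sin\frac{\Omega_lt}{2}
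\end{equation}
vanishes on $h_j\N_0$ for every $j$.

\begin{theorem}\label{thm:id}
Let $k\ge3$ and $m,p\ge1$. For all sampling times $h_1,\dots,h_k$,
\[
\nid(\Sigma_\all)\le N_\all,\qquad\nid(\Sigma_\co)\le N_\co,\qquad\nid(\Sigma_\np)\le N_\np,
\]
and these bounds are witnessed by pairs of systems whose $k$ discretizations are controllable. For independent sampling times, equality holds in all three cases.
\end{theorem}

\begin{proof}
The lower bounds for independent sampling times follow from Propositions~\ref{prop:c}--\ref{prop:all}, Lemma~\ref{lem:alias}(i) and~\eqref{eq:chain}. For the upper bounds it suffices to treat $m=p=1$, since we can add inputs without effect and outputs that are identically zero.

\textbf{Step 1}: We treat $\Sigma_\np$, which also covers $\Sigma_\co$ for even $k$. For even $k$, let $X^\pm=\{x\in Q:\chi(x)=\pm1\}$. For odd $k$, let
\[
H^+=\{(1,1),(-1,0),(0,-1)\},\qquad H^-=-H^+ .
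\]
Give a point $x\in H^\pm\times\{\pm\frac12\}^{k-2}$ the sign of $x_3\cdots x_k$ if $(x_1,x_2)\in H^+$, and the opposite sign if $(x_1,x_2)\in H^-$. Let $X^+$ and $X^-$ be the sets of positive and of negative points.

In both cases $X^\pm=-X^\pm$ and $|X^\pm|=N_\np$. Every axis-parallel line that meets $X^+\cup X^-$ contains exactly one point of each set. Consider the controllable systems with transfer functions
\begin{equation}\label{eq:Gpm}
G^\pm(s)=\sum_{x\in X^\pm}\frac{\lambda_x}{s-\lambda_x}.
\end{equation}
By~\eqref{eq:transfer} they belong to $\Sigma_\np$, and their spectra are disjoint and meet the same lines. For even $k$, their step responses differ by $e^{\alpha t}P(t)$. For odd $k$, the identity
\[
(a-a^{-1})(b-b^{-1})(ab-a^{-1}b^{-1})=(a^2b^2+a^{-2}+b^{-2})-(a^{-2}b^{-2}+a^2+b^2)
\]
with $a=e^{i\Omega_1t/2}$ and $b=e^{i\Omega_2t/2}$ shows that they differ by $2i\sin\big((\Omega_1+\Omega_2)t/2\big)e^{\alpha t}P(t)$. By Lemma~\ref{lem:scalar}, the systems are indistinguishable and their discretizations are controllable.

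\textbf{Step 2}: We treat $\Sigma_\co$ for odd $k$. The function $\sigma(x)=x_1+\dots+x_{k-1}$ takes integer values on $Q$. Let $Q^+$, $Q^-$ and $Q^0$ be the sets on which $\chi\sigma$ is positive, negative and zero, respectively. They are invariant under $x\mapsto-x$, and
\[
|Q^0|=2\binom{k-1}{(k-1)/2},\qquad|Q^+|=|Q^-|,\qquad|Q^\pm\cup Q^0|=N_\co .
\]
Along an edge, $\chi$ changes sign and $\sigma$ changes by at most one. Hence neither $Q^+$ nor $Q^-$ contains an edge.

Choose $\rho_x,\tilde\rho_x\in\C$ for $x\in Q$ such that
\begin{equation}\label{eq:rho}
\rho_{-x}=\overline{\rho_x},\qquad\rho_x-\tilde\rho_x=i\chi(x),\qquad\rho=0\text{ on }Q^-,\qquad\tilde\rho=0\text{ on }Q^+ .
\end{equation}
These conditions are consistent because $\chi(-x)=-\chi(x)$, and they imply $\tilde\rho_{-x}=\overline{\tilde\rho_x}$. They leave one free complex parameter for each pair $\pm x\in Q^0$. Call the choice \emph{admissible} if $\rho_x\tilde\rho_x\ne0$ on $Q^0$ and $\rho_x+\rho_{x'}\ne0$ for every edge $\{x,x'\}$. For an edge between $Q^+$ and $Q^-$ this sum is $\pm i$. For every other edge it is a nonconstant real-affine function of the parameters. So the admissible choices are open and dense. For such a choice, let
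\begin{equation}\label{eq:Godd}
G(s)=\sum_{x\in Q^+\cup Q^0}\frac{\rho_x\lambda_x}{s-\lambda_x},\qquad
\tilde G(s)=\sum_{x\in Q^-\cup Q^0}\frac{\tilde\rho_x\lambda_x}{s-\lambda_x}.
\end{equation}
The corresponding controllable systems have order $N_\co$, and their step responses differ by $ie^{\alpha t}P(t)$. Every edge meets both index sets, so the spectra meet the same lines. Lemma~\ref{lem:scalar} yields the claim.

\textbf{Step 3}: We treat $\Sigma_\all$. Let $\alpha=1$, $x^*=\frac12(e_1+e_2)$ and
\[
X=\{\pm\tfrac12(e_1-e_2)\}\cup\{\pm(x^*+e_r):3\le r\le k\}.
\]
Any two of these $2k-2$ points differ in at least two coordinates, and every axis-parallel line through $x^*$ or $-x^*$ meets $X$. Let $\tilde\Sc$ be the controllable system with transfer function
\begin{equation}\label{eq:Gall}
(s+1)^{2k-3}\Big/\prod_{x\in X}(s-\lambda_x).
\end{equation}
It is of the form~\eqref{eq:scalar}, and its discretizations are controllable by~\eqref{eq:transfer} and Lemma~\ref{lem:scalar}. Obtain $\Sc$ by adding to the output of $\tilde\Sc$ the output of an observable autonomous system of order two with eigenvalues $\lambda_{x^*}$ and $\lambda_{-x^*}$. Then $\Sc$ has order $2k$ and $F=\tilde F$. All nonzero spaces $V_\lambda$ and $\tilde V_\lambda$ equal $\C$, and the two spectra meet the same lines. By Lemma~\ref{lem:alias}, the systems are indistinguishable.
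\end{proof}

\begin{remark}\label{rem:count}
Lemma~\ref{lem:freq} and Step~1 also apply to $k=2$, so any two sampling times fail at order two. Consequently, for $n\ge4$, distinguishing all systems of order at most $n$ takes exactly $\lfloor n/2\rfloor+1$ sampling times. For controllable systems it takes $\log_2n+O(1)$. For $k=3,\dots,8$ the values of $N_\co$ are $6,8,22,32,84,128$. The examples do not need very fast modes: for independent sampling times and $\Omega=\omega$, all their eigenvalues satisfy $|\imag\lambda|\le\omega_1+\dots+\omega_k$.
\end{remark}

\subsection{Numerical example}

Let $(h_1,h_2,h_3)=(1,1/\sqrt2,1/\sqrt3)$. Up to a common factor, Step~1 with $\alpha=-1$ gives the two stable systems of order six with step responses
\[
F^+(t)=e^{-t}\sum_{f\in\{a,b,c\}}\cos(2\pi ft)-3,\qquad
F^-(t)=e^{-t}\sum_{f\in\{a',b',c'\}}\cos(2\pi ft)-3,
\]
where
\begin{align*}
a&=1+\sqrt2+\tfrac{\sqrt3}{2}\approx3.280,& b&=1-\tfrac{\sqrt3}{2}\approx0.134,& c&=\sqrt2-\tfrac{\sqrt3}{2}\approx0.548,\\
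a'&=\sqrt2+\tfrac{\sqrt3}{2}\approx2.280,& b'&=1+\tfrac{\sqrt3}{2}\approx1.866,& c'&=1+\sqrt2-\tfrac{\sqrt3}{2}\approx1.548.
\end{align*}
One checks directly that
\begin{align*}
(a,b,c)&\equiv(a',-b',c')\pmod 1,\\
(a,b,c)&\equiv(b',c',-a')\pmod{\sqrt2},\\
(a,b,c)&\equiv(c',b',a')\pmod{\sqrt3}.
\end{align*}
At each sampling time, both systems therefore have the same discretization, which is controllable and of order six. Nevertheless,
\[
F^+(t)-F^-(t)=8e^{-t}\sin(\pi t)\sin(\sqrt2\pi t)\sin(\sqrt3\pi t)\sin\big((1+\sqrt2)\pi t\big).
\]

\begin{remark}
With persistently exciting inputs, both systems satisfy the hypotheses of~\cite[Cor.~30]{SB} for the same data, so that statement needs a restriction on the order. The gap lies in the proof of~\cite[Prop.~29]{SB}. There, two matchings of the eigenvalues are compared through two permutations, and the argument is restricted to an orbit of the first. Such an orbit need not be invariant under the second. The example does not contradict~\cite[Thm.~28]{SB}, where the discretizations are given in common state coordinates.
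\end{remark}

\section{Zero dynamics of continuous-time systems}\label{sec:zd}

Data that do not identify a system may still decide one of its properties, which is the idea of data informativity~\cite{WETC}. We now determine how much is gained in this way for stability of the zero dynamics. The first lemma implies that the two systems in~\eqref{eq:rigid} always agree on this property.

\begin{lemma}\label{lem:homotopy}
Let $b,c,\alpha\in\R$, and let $q,\tilde q$ be real monic polynomials of the same degree $n\ge4$ whose roots are all non-real with real part $\alpha$. Then $cq+bsq'$ is Hurwitz if, and only if, $c\tilde q+bs\tilde q'$ is Hurwitz.
\end{lemma}

\begin{proof}
Write $\zeta=cq+bsq'$. If $b=0$, then $\zeta$ is Hurwitz exactly when $c\ne0$ and $\alpha<0$. If $c=0$, then $\zeta(0)=0$. If $b\ne0$ and $\alpha=0$, then $q$ is even with positive coefficients at $s^2$ and $s^4$. Since $c+2b$ and $c+4b$ do not both vanish, $\zeta$ is even and nonconstant, hence not Hurwitz. In these cases the answer does not depend on $q$.

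Let $bc\alpha\ne0$. Deform $q$ into $\tilde q$ by moving the conjugate pairs of roots along $\re s=\alpha$. Throughout the deformation $\zeta(0)=cq(0)\ne0$, and for real $w\ne0$
\[
\re\frac{\zeta(iw)}{iw\,q(iw)}=b\,\re\frac{q'(iw)}{q(iw)}=-b\alpha\sum_\lambda\frac1{|iw-\lambda|^2}\ne0,
\]
where $\lambda$ runs through the roots of $q$ with multiplicity. So $\zeta$ has no root on the imaginary axis. Its degree is constant as well: the coefficient of $s^n$ is $c+nb$, and if this vanishes, the coefficient of $s^{n-1}$ is $nb\alpha\ne0$. Hence the number of roots in the right half-plane does not change.
\end{proof}

To obtain different zero dynamics, we add the same large term to two indistinguishable transfer functions. This places a zero next to each of the remaining poles.

\begin{lemma}\label{lem:pert}
Let $\Theta=-\Theta\subset\R\setminus\{0\}$ be finite with $|\Theta|\ge4$, let $\rho_{-\theta}=\overline{\rho_\theta}\ne0$ for $\theta\in\Theta$, and let $\kappa>0$. For $\delta>0$ put $\lambda_\theta=-\kappa\delta+i\theta$ and
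\[
G_\delta(s)=\frac1\delta M_\delta(s)+\sum_{\theta\in\Theta}\frac{\rho_\theta\lambda_\theta}{s-\lambda_\theta},
\]
where either
\begin{itemize}
\item[(i)] $M_\delta(s)=1/(s+1)$ and $\Theta'=\Theta$, or
\item[(ii)] $M_\delta(s)=(s+1)/\big((s+\kappa\delta)^2+\theta_0^2\big)$ for some $\theta_0\in\Theta$, and $\Theta'=\Theta\setminus\{\pm\theta_0\}$.
\end{itemize}
Define $\gamma_\theta=-\re\big(i\theta\rho_\theta/M_0(i\theta)\big)$ for $\theta\in\Theta'$, and $\gamma=\max_{\theta\in\Theta'}\gamma_\theta$. For all sufficiently small $\delta>0$, the controllable system with transfer function $G_\delta$ has relative degree one. Its zero dynamics are stable if $\kappa>\gamma$ and unstable if $\kappa<\gamma$.
\end{lemma}

\begin{proof}
Let $q_\delta$ be the product of the denominator of $M_\delta$ and $\prod_{\theta\in\Theta'}(s-\lambda_\theta)$. For small $\delta$, its roots are simple and all of them are poles of $G_\delta$. The zero polynomial is therefore $q_\delta G_\delta$. The function $Z(s,\delta)=\delta q_\delta(s)G_\delta(s)$ is a polynomial in $(s,\delta)$ of degree at most $\deg q_\delta-1$ in $s$. At $\delta=0$ it is the product of the numerator of $M_0$ and $\prod_{\theta\in\Theta'}(s-i\theta)$, which has exactly this degree and simple roots. Thus, for small $\delta$, the relative degree is one and all roots depend analytically on $\delta$.

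In case~(ii), one root stays near $-1$. The root $z$ near $i\theta$, for $\theta\in\Theta'$, satisfies
\[
(z-\lambda_\theta)\big(M_0(i\theta)+O(\delta)\big)+\delta\rho_\theta\lambda_\theta=0 .
\]
Hence $\re z=\delta(\gamma_\theta-\kappa)+O(\delta^2)$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:zd}
Let $k\ge3$ and $m=p\ge1$. For all sampling times $h_1,\dots,h_k$,
\[
\nzd(\Sigma_\all)\le N_\all,\qquad
\nzd(\Sigma_\co)\le\begin{cases}N_\co+1,&k\text{ even},\\ N_\co,&k\text{ odd},\end{cases}\qquad
\nzd(\Sigma_\np)\le N_\np+1,
\]
and these bounds are witnessed by pairs of systems whose $k$ discretizations are controllable. For independent sampling times, equality holds in all three cases.
\end{theorem}

\begin{proof}
\textbf{Step 1}: We show the lower bounds for independent sampling times. Since $\nzd\ge\nid$, Theorem~\ref{thm:id} settles $\Sigma_\all$, and it settles $\Sigma_\co$ for odd $k$.

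Let $\Sc\ne\tilde\Sc$ in $\Sigma_\np$ be indistinguishable and of order at most $n=N_\np$. By Proposition~\ref{prop:np} we have $G=D+gR$, where $g=sq'/q-n$ and $q(s)=\det(sI-A)$. As $R$ has rank one, $\det(D+gR)=\det D+bg$ for a real number $b$ that depends only on $D$ and $R$. With $c=\det D-nb$, this gives
\[
\zeta=cq+bsq',\qquad\tilde\zeta=c\tilde q+bs\tilde q' .
\]
By Lemma~\ref{lem:homotopy}, either both systems have stable zero dynamics or neither has. Hence $\nzd(\Sigma_\np)\ge N_\np+1$. For even $k$, Proposition~\ref{prop:c} shows that two different indistinguishable systems in $\Sigma_\co$ of order at most $N_\co=N_\np$ belong to $\Sigma_\np$. So the same bound holds for $\Sigma_\co$.

For the upper bounds it suffices to treat $m=p=1$, since we can append channels $y_a=u_a$ for $a=2,\dots,m$.

\textbf{Step 2}: We treat $\Sigma_\all$. The two systems from Step~3 of the proof of Theorem~\ref{thm:id} have the common transfer function~\eqref{eq:Gall}, so
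\[
\tilde\zeta(s)=(s+1)^{2k-3},\qquad\zeta(s)=(s+1)^{2k-3}(s-\lambda_{x^*})(s-\lambda_{-x^*}).
\]
Only the first polynomial is Hurwitz, because $\re\lambda_{x^*}=1$.

\textbf{Step 3}: We treat $\Sigma_\np$, which also covers $\Sigma_\co$ for even $k$. Take~\eqref{eq:Gpm} with $\alpha=-\kappa\delta$ and add $\delta^{-1}/(s+1)$ to both transfer functions. For small $\delta$, the new eigenvalue $-1$ shares no line with another eigenvalue. We thus obtain two indistinguishable systems in $\Sigma_\np$ of order $N_\np+1$ with controllable discretizations.

Lemma~\ref{lem:pert}(i) applies with $\rho_\theta=1$ and gives $\gamma_\theta=\theta^2$. The sets $\theta(X^+)$ and $\theta(X^-)$ are disjoint and symmetric about zero, so the maxima of $\theta^2$ on them are different. Choose $\kappa$ strictly between these maxima. Then, for small $\delta$, exactly one system has stable zero dynamics.

\textbf{Step 4}: We treat $\Sigma_\co$ for odd $k$, where no additional eigenvalue is available. As $|Q^0|\ge4$, we can pick $x^0,x^1\in Q^0$ with $x^1\ne\pm x^0$. Put $\theta_0=\theta(x^0)$ and $\theta_1=\theta(x^1)$. Take~\eqref{eq:Godd} with $\alpha=-\kappa\delta$ and add the term $\delta^{-1}M_\delta$ of Lemma~\ref{lem:pert}(ii) to both transfer functions. This changes $\rho_{x^0}$ and $\tilde\rho_{x^0}$ by the same number, whose modulus tends to infinity as $\delta\to0$, and it changes the coefficients at $-x^0$ by the conjugate number. Hence~\eqref{eq:rho} is preserved, and an admissible choice remains admissible for small $\delta$. The systems are still indistinguishable, of order $N_\co$, and have controllable discretizations.

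Let $\gamma_\theta$ and $\tilde\gamma_\theta$ be the numbers of Lemma~\ref{lem:pert} for the two systems. They are even in $\theta$, and~\eqref{eq:rho} gives
\[
\gamma_{\theta_1}-\tilde\gamma_{\theta_1}
=\chi(x^1)\,\theta_1\re\frac1{M_0(i\theta_1)}
=\chi(x^1)\,\frac{\theta_1(\theta_0^2-\theta_1^2)}{1+\theta_1^2}\ne0 .
\]
The number $\gamma_{\theta_1}$ is a nonzero real-linear function of the free parameter $\rho_{x^1}$. The numbers $\gamma_\theta,\tilde\gamma_\theta$ with $\theta\ne\pm\theta_1$ do not depend on this parameter. We can therefore make both $\gamma_{\theta_1}$ and $\tilde\gamma_{\theta_1}$ positive and larger than all of these. This is an open condition, so an admissible choice satisfies it. Then $\gamma=\gamma_{\theta_1}\ne\tilde\gamma_{\theta_1}=\tilde\gamma$. For $\kappa$ strictly between these values and small $\delta$, exactly one system has stable zero dynamics.
\end{proof}

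\begin{remark}
The single-input single-output systems of Steps~3 and~4 are asymptotically stable and have relative degree one. For $m=p=1$, prior knowledge of these two properties therefore does not raise $\nzd(\Sigma_\co)$ or $\nzd(\Sigma_\np)$.
\end{remark}

\section{Application to sampled data}\label{sec:data}

In this section, $(\Sigma,N)$ is one of the pairs $(\Sigma_\all,N_\all)$, $(\Sigma_\co,N_\co)$ and $(\Sigma_\np,N_\np)$. We first pass from behaviors to finite trajectories, which gives a corrected and sharp form of the identifiability statement in~\cite[Cor.~30]{SB}.

An input sequence is persistently exciting of order $L$ if its block Hankel matrix with $L$ block rows has full row rank. The Fundamental Lemma~\cite{WRMD} concerns a trajectory of a controllable behavior of order at most $n$. If its input is persistently exciting of order $L+n$, then its windows of length $L$ span all trajectories of that length.

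\begin{corollary}\label{cor:data}
Let $k\ge3$, and let $\Sigma(n)$ be the set of systems in $\Sigma$ of order at most $n$ whose $k$ discretizations are controllable.
\begin{itemize}
\item[(i)] Let the sampling times be independent, $n<N$ and $\Sc\in\Sigma(n)$. For each $j$, let a finite trajectory of $\Bc_{h_j}(\Sc)$ be given whose input is persistently exciting of order $2n+1$. Then $\Sc$ is the only system in $\Sigma(n)$ that explains these data.
\item[(ii)] For arbitrary sampling times and $n\ge N$, there are two different systems in $\Sigma(n)$ that explain exactly the same data sets.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $\tilde\Sc\in\Sigma(n)$ explains the data in~(i). By the Fundamental Lemma, every trajectory of $\Bc_{h_j}(\Sc)$ of length $n+1$ is one of $\Bc_{h_j}(\tilde\Sc)$. Membership in a behavior of order at most $n$ is decided by the windows of length $n+1$, see~\cite[Prop.~4]{SB}. Hence $\Bc_{h_j}(\Sc)\subseteq\Bc_{h_j}(\tilde\Sc)$. The argument with a delayed step in the proof of Lemma~\ref{lem:alias} shows that the two behaviors have the same step response. Being controllable, they are equal. Theorem~\ref{thm:id} now gives $\Sc=\tilde\Sc$, and it also gives~(ii).
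\end{proof}

Rational independence cannot be realized with a digital clock. It is suggested in~\cite[Sec.~5]{SB} that a bound on the spectrum allows one to weaken this assumption. Below the threshold this is indeed the case.

\begin{proposition}\label{prop:rational}
Let $k\ge3$, $n<N$ and $W>0$. Assume that
\begin{equation}\label{eq:short}
v\cdot\omega\ne0\quad\text{for all }v\in\Z^k\text{ with }0<\sum_j|v_j|\,\omega_j\le2(2n+1)W .
\end{equation}
Then any two indistinguishable systems in $\Sigma$ of order at most $n$, all of whose eigenvalues satisfy $|\imag\lambda|\le W$, are equal.
\end{proposition}

\begin{proof}
Let $Y=\Lambda\cup\tilde\Lambda\cup\{0\}$. Whenever $\lambda,\mu\in Y$ satisfy $\mu-\lambda=ia\omega_j$ with $a\in\Z\setminus\{0\}$, draw an arc from $\lambda$ to $\mu$ with label $ae_j$. A cycle without repeated vertices has at most $2n+1$ arcs, each with $|a|\omega_j\le2W$. The sum $v$ of its labels satisfies $v\cdot\omega=0$, so $v=0$ by~\eqref{eq:short}. Consequently, there is a map $\xi:Y\to\R^k$ such that $\xi(\mu)-\xi(\lambda)$ equals the label of each arc from $\lambda$ to $\mu$. Replacing $\xi(\lambda)$ by $\frac12\big(\xi(\lambda)-\xi(\bar\lambda)\big)$, we may assume $\xi(\bar\lambda)=-\xi(\lambda)$.

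Choose independent sampling times $h_j'=2\pi/\omega_j'$ and put
\[
\psi(\lambda)=\lambda+i\,\xi(\lambda)\cdot(\omega'-\omega),\qquad\lambda\in Y .
\]
This map commutes with conjugation, fixes zero, and turns a difference $ia\omega_j$ into $ia\omega_j'$. For $\omega'$ close enough to $\omega$ it is injective, and $\psi(\lambda),\psi(\mu)$ lie on one $h_j'$-line if, and only if, $\lambda,\mu$ lie on one $h_j$-line.

Let $\Pi_\lambda$ be the spectral projections of $A$. Keep $C$ and $D$, and define the real matrices
\[
A'=A+\sum_\lambda(\psi(\lambda)-\lambda)\Pi_\lambda,\qquad
B'=\Pi_0B+\sum_{\lambda\ne0}A'A^{-1}\Pi_\lambda B,
\]
where $A^{-1}$ is taken on the image of $\Pi_\lambda$. On each generalized eigenspace, $A$ is shifted by a scalar and $B$ is multiplied by an invertible matrix commuting with $A$. Hence observability and controllability are preserved. For $\lambda\ne0$ we have $F_\lambda(t)e^{\lambda t}=Ce^{At}A^{-1}\Pi_\lambda B$. It follows that the new system $\Sc'$ satisfies $F'_{\psi(\lambda)}=F_\lambda$ and $V'_{\psi(\lambda)}=V_\lambda$ for all $\lambda\in Y$.

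Define $\tilde\Sc'$ in the same way. With respect to $h_1',\dots,h_k'$, the new systems belong to $\Sigma$ and are indistinguishable by Lemma~\ref{lem:alias}(ii). Theorem~\ref{thm:id} gives $\Sc'=\tilde\Sc'$, and Lemma~\ref{lem:alias}(i) then gives $\Sc=\tilde\Sc$.
\end{proof}

Condition~\eqref{eq:short} excludes a locally finite union of closed subsets of hyperplanes from $(0,\infty)^k$. It therefore holds on an open and dense set, which contains rational sampling times that are arbitrarily large.

\begin{remark}\label{rem:adaptive}
It is essential for Theorems~\ref{thm:id} and~\ref{thm:zd} that the sampling times are fixed for the whole model class. Given $\Bc_{h_1}(\Sc)$, let $Y$ be the union of the $h_1$-lines that meet $\Lambda\cup\{0\}$. This countable set is determined by $\Bc_{h_1}(\Sc)$ and contains the spectrum of every system with this discretization. For all but countably many $h_2$, no $h_2$-line contains two points of $Y$. By Lemma~\ref{lem:alias}, the two discretizations then determine $\Sc$. With exact data, a second sampling time chosen after the first experiment, or drawn from a continuous distribution, thus suffices at any order, in the latter case almost surely.
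\end{remark}

\section{Conclusion}\label{sec:con}

We have determined the orders up to which $k\ge3$ fixed sampling times with rationally independent reciprocals identify a continuous-time linear system from exact sampled behaviors, and we have shown that no other fixed sampling times reach further. Three sampling times suffice precisely up to order five. The required number grows logarithmically with the order for controllable systems and linearly in general. For square systems, deciding stability of the zero dynamics is possible for at most one further order.

Two questions remain open. For rationally dependent reciprocals and no bound on the spectrum, our results give only upper bounds on the thresholds. Furthermore, we have not quantified how sensitive the reconstruction is to noise below the threshold, for instance in the setting of Proposition~\ref{prop:rational}.

\end{document}
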